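# From links to limits: the optimal consensus error of bandwidth-limited networks up to a universal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training saves communication by letting local models disagree. This paper determines, up to a universal constant, how small the disagreement can be on a given network. In our model, $N$ workers accumulate updates made of a common drift and independent standard Gaussian noise. Communication overlaps with computation, and undirected links have average bit budgets and no latency. Against a worst-case drift, the least long-run total squared distance from the exactly averaged model is, per coordinate, of order
$$N+\sum\nolimits_{f=1}^{N-1}1/\chi_f,$$
where the $\chi_f$ are the cut values in a Gomory–Hu tree of the network. The lower bound covers all protocols, including nonlinear compression, interaction and computation in switches. For protocols that preserve the mean, it holds even without drift. We also sharpen the constant for uncompressed gossip with data-independent weights. On every network of workers, an explicit schedule of nested All-Reduce operations is within a factor $9/8$ of the best two-way gossip schedule, and within $9/4$ if one-way gossip is allowed.

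## 1 Introduction

Data-parallel training keeps a copy of the model on each worker. All-Reduce keeps these copies identical. Decentralized methods [2] use cheaper local averaging and accept a *consensus error*. This error is the term through which the topology enters their convergence bounds [4], and it has been linked experimentally to the quality of the trained model [3].

Topologies are usually compared by their error after a given number of rounds, but rounds differ greatly in cost. Wang, Zhang, Wu and Johansson [1] measured that the one-peer exponential graph takes at least as long per round as global averaging on their clusters. They designed the Alternating Exponential Ring by hand for those clusters. They left open how to optimize mixing and communication cost together under heterogeneous links and congestion [1, §2.2].

Three difficulties stand in the way of a general answer. (1) The design space includes time-varying schedules, routing, memory and compression, so optimizing one mixing matrix is not enough. (2) Noise arrives in every iteration, so the cost of computing one average does not determine the error. (3) A network can have bottlenecks at many time scales, and it is unclear whether their effects add up.

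We address the problem for identically distributed data, which is the setting of [1], when bandwidth is the only limit on communication. The contributions are as follows.

1. We determine the optimal consensus error of every network up to a universal constant, over all protocols (Theorem 1 and Corollary 2). The lower bound shows that bottlenecks at different scales do add up. The matching protocol loses no logarithmic factor to quantization.
2. For uncompressed two-way gossip, we solve the design problem within a factor $9/8$ (Theorem 3). This class contains every topology tested in [1]. We also give a convergence bound for decentralized SGD with the resulting schedule (Corollary 4).

### 1.1 Related Work

**Topology design.** The steady-state error of a fixed mixing matrix was studied by Xiao, Boyd and Kim [5] and, as network coherence, by Bamieh et al. [6]. Takezawa, Koloskova and Stich [4] showed that the same eigenvalue sum controls the topology-dependent noise term of decentralized SGD. Designs that account for communication cost include [7, 8, 9, 10]. These works analyze or optimize particular families of gossip methods. They give no limit valid for all protocols.

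**Information-theoretic limits.** Computing a single average has been studied in [11, 12, 13], and the rate of exact All-Reduce in [14]. Tracking a process through one rate-limited channel is the subject of data-rate theorems [15], and our bound for a single cut is of that type. Yang, Grover and Kar [13] used orthogonality of nested conditional means to show that distortion accumulates in one-shot computation on trees. We use the same orthogonality. The additional step here is to separate nested estimates by how fast their errors vary in time.

**Optimization under bandwidth constraints.** Tyurin [16] used Gomory–Hu trees to characterize the time needed to find one stationary point. That result holds up to logarithmic factors, for zero-respecting methods with data-independent sparsification, and permits leaving workers unused. We ask how closely all workers can follow the averaged model, and we allow arbitrary encodings.

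**Borrowed tools.** The graph parameter in §2.3 is, up to inversion, the spanning tree modulus of Albin et al. [17], and its partition structure goes back to Fujishige [18]. Our bit-level protocol uses modulo quantization [19], dyadic partial sums [20] and Haar bases on trees [21]. Our gossip schedule combines hierarchical averaging [22], staggered synchronization [23], tree packing [24] and power-of-two rounding [25].

## 2 A bandwidth model of decentralized training

### 2.1 Following the averaged model

In iteration $t\ge1$, worker $i\in[N]$, $N\ge2$, produces an update $u_i^{(t)}\in\mathbb R^D$. Let
$$z_i^{(t)}=\sum_{s\le t}u_i^{(s)},\qquad \bar z^{(t)}=\frac1N\sum_i z_i^{(t)}.$$
Exact averaging of these updates would give every worker the model $\bar z^{(t)}$. If worker $i$ holds $x_i^{(t)}$ instead, the error is
$$\mathcal E^{(t)}=\frac1D\sum_{i=1}^N\mathbb E\|x_i^{(t)}-\bar z^{(t)}\|^2,\qquad \mathcal E=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathcal E^{(t)}.$$
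A protocol is *mean-preserving* if $\sum_i x_i^{(t)}=\sum_i z_i^{(t)}$ almost surely for all $t$. Doubly stochastic gossip has this property, and $\mathcal E^{(t)}$ is then the usual consensus error.

**Assumption 1.** The updates are $u_i^{(t)}=\theta^{(t)}+\xi_i^{(t)}$, where the $\xi_i^{(t)}$ are independent $\mathcal N(0,I_D)$ vectors.

The drift $\theta^{(t)}$ represents the common descent direction. Workers observe only their own updates.

### 2.2 Counting bits under overlapping communication

The network is a connected undirected graph on $[N]$. Link $e$ has a budget of $b_e>0$ bits per coordinate per iteration, shared by its two directions.

A protocol may use shared randomness $R$, independent of the noise. Private randomness is a special case. Iteration $t$ has a finite number of message rounds, determined by $R$ and $t$. Each message is a symbol from a countable alphabet, which may include silence. It can be any measurable function of $R$, the messages the sender has received, and the sender's updates up to iteration $t-1$.

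The output $x_i^{(t)}$ can be any measurable function of the same information and the fresh update $u_i^{(t)}$. This is the overlap pattern of [1], in which communication runs while the new update is being computed.

**Assumption 2.** If $\Pi_e^{(t)}$ is the record of messages on link $e$ in iteration $t$, then
$$\limsup_{T\to\infty}\frac1{DT}H\big(\Pi_e^{(1)},\dots,\Pi_e^{(T)}\mid R\big)\le b_e .$$

Entropy is measured in bits. Any fixed-length or prefix-free encoding with average rate at most $b_e$ satisfies this assumption.

### 2.3 Measuring a network by its spanning trees

For a random spanning tree $\mathcal T$, write $\eta_e=\mathbb P(e\in\mathcal T)$. Define
$$\Phi(b)=\min_{\text{laws of }\mathcal T}\ \sum_e\frac{\eta_e^2}{b_e}. \tag{1}$$
This is a convex quadratic program over the spanning tree polytope.

To interpret it, give each coordinate its own tree. Link $e$ then serves a fraction $\eta_e$ of the coordinates, and each of them waits about $\eta_e/b_e$ iterations for its turn. The product is the noise that builds up across the link.

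## 3 The optimal consensus error

**Theorem 1.** Under Assumption 1, the following hold for every network and every $D\ge1$.

**(a)** If the $\theta^{(t)}$ are independent $\mathcal N(0,I_D)$ vectors, independent of the noise and of $R$, then every protocol satisfying Assumption 2 has
$$\mathcal E\ge\frac{N-1+\Phi(b)}{8000}.$$

**(b)** If $\theta^{(t)}\equiv0$, then every mean-preserving protocol satisfying Assumption 2 has
$$\mathcal E\ge\frac{N-1+\Phi(b)}{25}.$$

**(c)** There is a mean-preserving protocol such that, for every drift sequence and every $t$,
$$\mathcal E^{(t)}\le3\cdot10^6\,\big(N-1+\Phi(b)\big).$$
Its message lengths depend only on $R$. In every iteration, it sends at most $Db_e$ bits in expectation on link $e$.

The proofs are in Appendices B and C. We have not optimized the constants.

For part (a), give each group of workers its best estimate of $\bar z^{(t)}$. A small group behind a narrow cut cannot cancel fresh noise, so its error changes quickly. The error of a much larger group changes slowly, however much that group communicates. The two estimates must therefore differ. Along a chain of nested groups these differences are orthogonal, so their energies add.

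For part (c), we merge workers in pairs along a random spanning tree. Each merge tracks the difference between two cluster averages at its own frequency. Sending residues modulo a suitable range removes the unknown drift.

The theorem extends to networks with *switches*. These are extra vertices that may compute and communicate but have no updates or outputs. Let $\chi_1,\dots,\chi_{N-1}$ be the cut values in a Gomory–Hu tree for the set of workers (see Appendix A).

**Corollary 2.** On every connected network, with or without switches, all three parts of Theorem 1 hold with $\Phi(b)$ replaced by $\sum_f1/\chi_f$ and with universal constants. In part (c), switches only forward messages.

Thus computation inside the network can reduce the optimal error by at most a constant factor.

## 4 Uncompressed gossip and design insight

We now count real numbers instead of bits, on a network of workers. Link $e$ may carry $c_e>0$ numbers per coordinate per iteration, in expected long-run average. A *gossip schedule* updates each coordinate by
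$$x^{(t)}=W^{(t)}x^{(t-1)}+u^{(t)},\qquad x^{(0)}=0. \tag{2}$$
Here $W^{(t)}$ is a finite product of *steps*, each an $N\times N$ matrix with row sums one. Steps may be random and may differ across coordinates, but they are independent of the updates.

The *groups* of a step are the connected components of its support, ignoring directions. Each step is charged for its own transmissions, which must connect the members of each group. A step is *two-way* if its transmissions can be split into two sets that each do so.

Symmetric neighbor exchanges are two-way, with one set for each direction. Ring and tree All-Reduce within groups are two-way, with one set for reduction and one for broadcast.

Let $\eta$ attain $\Phi(c)$, and define
$$\Psi(c)=\sum_{s=0}^{\infty}\sum_e\Big(\eta_e-\frac{sc_e}2\Big)_+ .$$
Comparison with an integral gives $\frac{N-1}2+\Phi(c)\le\Psi(c)\le N-1+\Phi(c)$.

> **Algorithm 1: Nested All-Reduce, run independently for each coordinate**
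>
> 1. Draw a spanning tree $\mathcal T$ with marginals $\eta$. Set $h_e=\max\{1,2\eta_e/c_e\}$.
> 2. For each $e\in\mathcal T$, draw a period $p_e$ from the two powers of two adjacent to $h_e$, so that $\mathbb E[1/p_e]=1/h_e$.
> 3. Draw a phase $\tau$ uniformly modulo $\max_e p_e$.
> 4. In iteration $t$, call $e\in\mathcal T$ active if $p_e$ divides $t-\tau$. Average $x^{(t-1)}$ on each component of the active edges by tree All-Reduce, then add $u^{(t)}$.

**Theorem 3.** Under Assumption 1, every two-way gossip schedule within budget $c$ has $\mathcal E\ge\Psi(c)$. Every gossip schedule within budget $c$ has $\mathcal E\ge\Psi(c)/2$. Algorithm 1 meets the budget in expectation in every iteration, and
$$\mathcal E^{(t)}\le\tfrac98\Psi(c)\quad\text{for all }t.$$

The proof is in Appendix E. The guarantee carries over to training.

**Corollary 4.** Let $F\ge F_*$ be $L$-smooth. Run Algorithm 1 with $u_i^{(t)}=-\alpha g_i^{(t)}$. Given the schedule and the past, suppose the $g_i^{(t)}$ are independent across workers, have means $\nabla F(x_i^{(t-1)})$, and have variance at most $\sigma_d^2$ in coordinate $d$. Let $\sigma^2=\sum_d\sigma_d^2$, and let $\bar x^{(t)}$ be the mean model. If $0<\alpha\le1/(4L\max_e h_e)$, then
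$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^{(t)})\|^2\le\frac{2(F(0)-F_*)}{\alpha T}+\frac{\alpha L\sigma^2}{N}+\frac{9\alpha^2L^2\sigma^2}{2}\cdot\frac{\Psi(c)}N .$$

Here $\Psi(c)/N$ takes the place of the eigenvalue average in [4].

## 5 Examples

**Sparse networks.** If all budgets are at least $\beta$, any fixed spanning tree gives $\Phi\le(N-1)/\beta$. The optimal error per worker is then $O(1+1/\beta)$, whatever the spectral gap. Static gossip with weights $1/3$ on a ring has error $\Theta(N)$ per worker.

**Shared network interfaces.** Congestion restricts the budget vector to a convex set. Since $\eta_e^2/b_e$ is jointly convex, optimizing (1) over that set is still a convex program.

Consider at least two machines with internal budgets at least one. Suppose any two machines can communicate, and machine $a$ has total external budget $\beta_a$. Every spanning tree leaves every machine, so Cauchy–Schwarz gives $\Phi\ge\frac12\sum_a1/\beta_a$. Conversely, link the machines in order of $\beta_a$ and give each link half the smaller budget. This gives $\Phi\le N+2\sum_a1/\beta_a$. The optimal error is therefore of order $N+\sum_a1/\beta_a$. A slow interface contributes once, regardless of how many workers the cluster has.

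**Many scales.** Take a path with $N=2^m$ workers. Give link $\{i,i+1\}$ budget $2^{-k}$, where $2^k$ is the largest power of two dividing $i$. Each scale contributes $N/2$, and $\Phi=\frac N2\log_2N$. A lower bound that used only the worst scale would miss the logarithm.

**The Alternating Exponential Ring.** On four machines with four workers each, the topology of [1] averages within every machine and cycles through the machine pairs $34,12,13,24$. It needs two inter-machine transmissions per coordinate per iteration. Its window terms in (9), averaged over the cycle, are $15,\,2,\,\frac98,\,\frac12,\,\frac18$, so its error is $15+3.75$.

With the same inter-machine traffic, inequality (10) gives the lower bound $15+3$ for all two-way schedules. It is attained by averaging within machines in every iteration and averaging a rotating third of the coordinates globally.

## 6 Conclusions

For independent gradient noise and bandwidth-limited links, one graph parameter determines the optimal consensus error up to a universal constant. Compression, interaction and computing switches cannot improve on that order. Among uncompressed two-way gossip schedules, nested All-Reduce is within $12.5\%$ of optimal on every network of workers.

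## A Preliminaries

### A.1 Notation

For a set $B$, let $\partial B$ be the links with exactly one endpoint in $B$. For a partition $\mathcal P$, let $\partial\mathcal P$ be the links between different blocks. We write $b(S)=\sum_{e\in S}b_e$ and $J=\mathbf1\mathbf1^\top/N$. All processes are zero at times $t\le0$.

### A.2 Known results

**Gaussian rate–distortion bound [26].** If $\Omega\sim\mathcal N(0,vI_m)$ and $I(\Omega;U)\le H$, then
$$\mathbb E\|\Omega-U\|^2\ge mv\,4^{-H/m}\ge v(m-2H). \tag{3}$$

**Gomory–Hu trees [27].** For any set of terminals in a capacitated graph, there are a tree on the terminals and an assignment of all vertices to terminals, fixing each terminal, with two properties. Deleting a tree edge $f$ induces a cut of the graph, of some capacity $\chi_f$. The minimum cut between any two terminals equals the smallest $\chi_f$ on their tree path.

**Splitting off [28].** In a multigraph with even degrees, the edges at any vertex can be paired, and each pair replaced by one edge that bypasses the vertex, without changing the edge connectivity between any two other vertices.

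### A.3 Technical lemmas

**Lemma 1 (nested bottlenecks; see [17, 18]).** Let $\eta$ attain (1). For $\lambda\ge0$, let $\mathcal P_\lambda$ be the partition into components of the links with $\eta_e/b_e\le\lambda$. These partitions coarsen as $\lambda$ grows, and
$$\kappa(\lambda):=|\mathcal P_\lambda|-1-\lambda b(\partial\mathcal P_\lambda)=\sum_e(\eta_e-\lambda b_e)_+ .$$
In particular, $\kappa$ is nonincreasing, $\kappa(0)=N-1$, and $\int_0^\infty\kappa=\Phi(b)/2$.

*Proof.* Put $\ell_e=\eta_e/b_e$. By first-order optimality, every spanning tree has $\ell$-length at least $\sum_e\eta_e\ell_e$, which is the expected length of $\mathcal T$. Hence $\mathcal T$ is almost surely a minimum spanning tree.

Its edges of length at most $\lambda$ therefore span each block of $\mathcal P_\lambda$, and its other $|\mathcal P_\lambda|-1$ edges cross the partition. Any link with $\ell_e>\lambda$ lies in $\mathcal T$ with positive probability, so it crosses. Thus $\partial\mathcal P_\lambda=\{e:\ell_e>\lambda\}$, and the $\eta_e$ on this set sum to $|\mathcal P_\lambda|-1$. ∎

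**Lemma 2 (information in a window).** Fix a set of links $S$ and an integer $s\ge1$. For each $t\ge s$, let $\mathcal G_t$ be a $\sigma$-field containing $R$ and all updates up to time $t-s$. Let $\Omega_t$ be independent of $\mathcal G_t$. Let $U_t$ be determined by $\mathcal G_t$ and the messages on $S$ in iterations $t-s+1,\dots,t$. Under Assumption 2,
$$\frac1{DT}\sum_{t=s}^TI(\Omega_t;U_t)\le s\,b(S)+o(1).$$

*Proof.* By independence and data processing, $I(\Omega_t;U_t)$ is at most the entropy of those messages given $\mathcal G_t$. Messages up to time $t-s$ are $\mathcal G_t$-measurable, so this entropy is at most
$$\sum_{e\in S}\ \sum_{r=t-s+1}^tH\big(\Pi_e^{(r)}\mid\Pi_e^{(1)},\dots,\Pi_e^{(r-1)},R\big).$$
Each iteration lies in at most $s$ windows. Sum over $t$ and apply the chain rule. ∎

## B Proof of Theorem 1(a) and (b): lower bounds

### B.1 Estimates under analysis

Assume the Gaussian drift of part (a). For a nonempty $B\subseteq[N]$, let $\mathcal V_B^{(t)}$ be generated by $R$, the updates of $B$, and the messages on $\partial B$, all through iteration $t$. This information determines every message inside $B$. Hence $\mathcal V_B^{(t)}$ increases with both $B$ and $t$. Define
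$$e_B^{(t)}=\bar z^{(t)}-\mathbb E[\bar z^{(t)}\mid\mathcal V_B^{(t)}].$$
For a process $f$, write
$$\|f\|_T^2=\frac1{DT}\sum_{t=1}^T\mathbb E\|f^{(t)}\|^2,\qquad(\Delta_sf)^{(t)}=f^{(t)}-f^{(t-s)}.$$
Then $\|\Delta_sf\|_T\le2\|f\|_T$. Conditional means minimize squared error, so $\|x_i-\bar z\|_T\ge\|e_{\{i\}}\|_T$. For $B\subseteq A$, orthogonality gives
$$\|e_B\|_T^2=\|e_A\|_T^2+\|e_B-e_A\|_T^2. \tag{4}$$

Let $\bar u^{(t)}$ be the mean update, and put $\omega_B^{(t)}=\bar u^{(t)}-\mathbb E[\bar u^{(t)}\mid u_i^{(t)},i\in B]$. This vector is centered Gaussian. It is independent of $R$, the updates of $B$, and all updates at other times, taken together.

Let $n=|B|$. Given the updates of $B$, the drift has variance $1/(n+1)$ per coordinate. Hence $\omega_B^{(t)}$ has covariance $v_BI_D$, where
$$v_B=\frac1{N^2}\Big(\frac{(N-n)^2}{n+1}+N-n\Big)=\frac{(N-n)(N+1)}{N^2(n+1)}.$$
This decreases strictly in $n$, vanishes at $n=N$, and satisfies
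$$|B|\,v_B\ge\tfrac12\big(1-|B|/N\big). \tag{5}$$

### B.2 Technical lemmas

**Lemma 3 (how fast an estimation error varies).** For every nonempty $B$ and every integer $s\ge1$,
$$2^{-s\,b(\partial B)}\sqrt{sv_B}-o(1)\le\|\Delta_se_B\|_T\le2\sqrt{sv_B}.$$

*Proof.* Put $\Omega^{(t)}=\sum_{r=t-s+1}^t\omega_B^{(r)}$. The vector $e_B^{(t-s)}+\Omega^{(t)}$ differs from $\bar z^{(t)}$ by a $\mathcal V_B^{(t)}$-measurable vector. Therefore
$$e_B^{(t-s)}+\Omega^{(t)}=e_B^{(t)}+U^{(t)}$$
for some $\mathcal V_B^{(t)}$-measurable $U^{(t)}$. In particular, $\Delta_se_B=\Omega-U$.

The two terms on the left are independent and centered, and the two on the right are orthogonal. Thus
$$\mathbb E\|U^{(t)}\|^2=\mathbb E\|\Omega^{(t)}\|^2+\mathbb E\|e_B^{(t-s)}\|^2-\mathbb E\|e_B^{(t)}\|^2.$$
Summed over $t\le T$, the last two terms give a nonpositive total. Hence $\|U\|_T\le\|\Omega\|_T\le\sqrt{sv_B}$, which proves the upper bound.

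For the lower bound, take $t\ge s$. Let $\mathcal G_t$ be generated by $R$, all updates up to $t-s$, and the updates of $B$ up to $t$. Then $\Omega^{(t)}\sim\mathcal N(0,sv_BI_D)$ is independent of $\mathcal G_t$. Apply (3), Lemma 2 with $S=\partial B$, and Jensen's inequality. This gives $\|\Omega-U\|_T^2\ge sv_B4^{-s\,b(\partial B)}-o(1)$. ∎

**Lemma 4 (each bottleneck adds its own error).** Let $B\subset A$, and let $s\ge1$ be an integer. If $s\,b(\partial B)\le1$ and $v_A\le v_B/64$, then
$$\|e_B\|_T^2-\|e_A\|_T^2\ge\frac{sv_B}{64}-o(1).$$

*Proof.* Use the lower bound of Lemma 3 for $B$ and its upper bound for $A$:
$$2\|e_B-e_A\|_T\ge\|\Delta_se_B\|_T-\|\Delta_se_A\|_T\ge\big(\tfrac12-\tfrac14\big)\sqrt{sv_B}-o(1).$$
Now apply (4). ∎

### B.3 Main proof of part (a)

Messages in iteration $t$ do not depend on the updates of iteration $t$. So $\bar z^{(t)}-x_i^{(t)}$ is the sum of $\omega_{\{i\}}^{(t)}$ and a vector independent of it. By (5),
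$$\mathcal E\ge(N-1)/2. \tag{6}$$

For an integer $s\ge1$, call a block $B\in\mathcal P_{2s}$ *narrow at $s$* if $B\ne[N]$ and $s\,b(\partial B)\le1$. Fix a worker $i$. Let $B_i(s)$ be its block in $\mathcal P_{2s}$, and let $S_i$ be the finite set of $s$ at which this block is narrow.

Assign $s\in S_i$ to class $a$ if $2^{-a-1}<v_{B_i(s)}\le2^{-a}$. Let $s_a$ be the largest member of a nonempty class, and put $B_a=B_i(s_a)$. The class has at most $s_a$ members, so
$$\sum_{s\text{ in class }a}v_{B_i(s)}\le2s_av_{B_a}.$$

Consider the nonempty classes with a fixed residue modulo $7$. Their sets $B_a$ form an increasing chain containing $i$, and $v$ drops by a factor of at least $64$ at each step. Append $[N]$, for which $v$ and $e$ vanish. Summing Lemma 4 along this chain and using (4) gives
$$\|e_{\{i\}}\|_T^2\ge\frac1{64}\sum_{a\text{ with this residue}}s_av_{B_a}-o(1).$$
Adding the seven residues and then all workers yields
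$$896\,\mathcal E\ge\sum_i\sum_{s\in S_i}v_{B_i(s)}=\sum_{s\ge1}\ \sum_{B\text{ narrow at }s}|B|\,v_B. \tag{7}$$

If $\mathcal P_{2s}$ has at least two blocks, at most $\sum_Bs\,b(\partial B)=2s\,b(\partial\mathcal P_{2s})$ of them fail to be narrow. At least $\kappa(2s)+1$ blocks are then narrow. By (5), the inner sum in (7) is at least $\kappa(2s)/2$. This also holds for a single block, since then $\kappa(2s)=0$.

Lemma 1, (6) and (7) now give
$$\frac{\Phi(b)}4=\int_0^\infty\kappa(2s)\,ds\le N-1+\sum_{s\ge1}\kappa(2s)\le1794\,\mathcal E.$$
Hence $N-1+\Phi(b)\le7178\,\mathcal E$. ∎

### B.4 Main proof of part (b)

Fix a partition $\mathcal P$. Condition on $R$ and the messages on $\partial\mathcal P$ through iteration $t$. The update histories consistent with these messages form a product set over the blocks, because each block's outgoing messages depend only on its own updates and its incoming messages. With zero drift, the blocks are independent, and so they remain independent after conditioning.

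The vectors $\sum_{i\in B}(x_i^{(t)}-z_i^{(t)})$, $B\in\mathcal P$, are therefore conditionally independent. They sum to zero, so each is conditionally constant. If $Q$ is the projection that averages within blocks, we conclude that
$$Q(x^{(t)}-z^{(t)})\text{ is determined by }R\text{ and the messages on }\partial\mathcal P. \tag{8}$$
For the partition into singletons, (8) shows that $x^{(t)}-u^{(t)}$ is independent of $u^{(t)}$. Hence $\mathcal E\ge N-1$.

For $k\ge0$, let $Q_k$ be the projection for $\mathcal P_{2^{k+2}}$. Put $n_k=|\mathcal P_{2^{k+2}}|-1$ and $\beta_k=b(\partial\mathcal P_{2^{k+2}})$. Both vanish for large $k$. The projections $Q_k-Q_{k+1}$ are orthogonal to each other and to $J$, so
$$\mathcal E^{(t)}\ge\frac1D\sum_k\mathbb E\|(Q_k-Q_{k+1})x^{(t)}\|^2.$$

Take $s=2^k$ and $t\ge s$. By (8), $(Q_k-Q_{k+1})x^{(t)}=\Omega_t-U_t$, where $\Omega_t=(Q_k-Q_{k+1})(z^{(t)}-z^{(t-s)})$. The vector $U_t$ is determined by $R$, the updates up to $t-s$, and the crossing messages in the window. The vector $\Omega_t$ is isotropic Gaussian with variance $s$ in dimension $D(n_k-n_{k+1})$.

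By (3), Lemma 2 and summation by parts,
$$\mathcal E\ge\sum_k2^k\big(n_k-n_{k+1}-2^{k+1}\beta_k\big)\ge\sum_k2^{k-1}\kappa(2^{k+2})\ge\frac18\int_4^\infty\kappa .$$
Also $\int_0^4\kappa\le4(N-1)\le4\mathcal E$. Thus $\Phi(b)\le24\mathcal E$, which proves part (b). ∎

## C Proof of Theorem 1(c): a matching protocol

### C.1 Protocol under analysis

Coordinates are treated separately, with independent random choices, so we take $D=1$. Let
$$C_0=2\sum_{j\ge0}(j+2)(8j+1)2^{-\lfloor j/2\rfloor}=1284.$$
Draw a tree $\mathcal T$ with the optimal marginals $\eta$. For $e\in\mathcal T$, let $k_e$ be the least integer $k\ge0$ with $2^k\ge C_0\eta_e/b_e$.

**Merging clusters.** Initially each worker is a cluster and is its own leader. Level $k=0,1,\dots$ consists of stages $2k+1$ and $2k+2$, and uses the forest $\{e\in\mathcal T:k_e\le k\}$. In each stage, pair the leaders in each component by edge-disjoint paths, leaving at most one unpaired.

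Such a pairing exists by a standard argument. Choose a pairing of least total path length. If two paths shared an edge, pairing their endpoints on each side of that edge would reduce the length.

Paired clusters merge, and the leader of the larger one leads the union, with ties broken arbitrarily. In total there are $N-1$ merges. For a merge $w$ of $B$ and $B'$, with sizes $n\ge n'$, let $k(w)$ be its level and put
$$\nu=\sqrt{\frac{nn'}{n+n'}},\qquad\varphi_w=\nu\Big(\frac{\mathbf1_{B'}}{n'}-\frac{\mathbf1_B}{n}\Big).$$
The vectors $\varphi_w$ form an orthonormal basis of $\mathbf1^\perp$.

**Dividing time.** Use independent fair bits to choose uniform residues $\tau_K$ modulo $2^K$, with $\tau_{K+1}\equiv\tau_K\pmod{2^K}$. A *$K$-interval* is an interval $(t-2^K,t]$ with $t\equiv\tau_K\pmod{2^K}$. Almost surely, only finitely many intervals end at each time. Those ending at $t\ge1$ are processed in iteration $t+1$.

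**Processing a $K$-interval $I$.** Let $a_i=\sum_{t\in I}u_i^{(t)}$. The aim is to estimate $y_w(I)=\langle\varphi_w,a\rangle$ for every merge with $k(w)\le K$.

Each leader keeps an estimate $m_B$ of the mean of $a$ over its cluster, starting from $m_{\{i\}}=a_i$. For stages $r=1,\dots,2K+2$, set
$$j=2K+2-r,\qquad\delta=2^{K/2}16^{-j},\qquad M=2^{K/2}16^{j}.$$
Each merge $w$ of stage $r$ performs three steps.

1. The leader of $B'$ sends $\lfloor\nu m_{B'}/\delta\rfloor$ modulo $2M/\delta$ along the pairing path. This takes $8j+1$ bits.
2. The leader of $B$ now knows $p=\delta\lfloor\nu m_{B'}/\delta\rfloor-\nu m_B$ modulo $2M$. It takes the representative $\hat y\in[-M,M)$.
3. It sets $m_{B\cup B'}=m_B+\frac{n'}{n+n'}\hat y/\nu$ and $y_w^\circ(I)=\delta\lfloor\hat y/\delta\rfloor$. The latter is described by $8j+1$ bits.

The stages are then traversed in reverse. At merge $w$, the leader of $B$ sends to the leader of $B'$ the values $y^\circ$ for $w$ and for all processed merges above $w$. By downward induction, every worker in the support of $\varphi_w$ learns $y_w^\circ(I)$.

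The reverse message contains at most $j+1$ values of at most $8j+1$ bits each. The path of $w$ therefore carries at most $(j+2)(8j+1)$ bits for this interval.

**Forming the output.** At time $t$, let $t_K$ be the largest integer at most $t-1$ that is congruent to $\tau_K$ modulo $2^K$. Then $I_K=(t_{K+1},t_K]$ is empty or a $K$-interval, and $t_K\le0$ for large $K$ almost surely. Set
$$\hat Y_w=\sum_{K\ge k(w)}y_w^\circ(I_K),\qquad x_i^{(t)}=z_i^{(t)}-\sum_w\varphi_w(i)\hat Y_w,$$
omitting intervals that contain no positive time. Worker $i$ knows every term it needs. The protocol is mean-preserving because $\varphi_w\perp\mathbf1$.

### C.2 Technical lemmas

**Lemma 5 (merges happen early).** $\sum_w2^{k(w)}\le2\sum_{e\in\mathcal T}2^{k_e}$.

*Proof.* Call the number of clusters minus the number of forest components the *excess*. Let $q_k$ be the excess at the start of level $k$, and let $d_k=|\{e\in\mathcal T:k_e=k\}|$.

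A stage replaces $m$ clusters in a component by $\lceil m/2\rceil$, so it at least halves the excess. Each new forest edge raises the excess by one. Thus $q_0=d_0$ and $q_k\le q_{k-1}/4+d_k$. Level $k$ has at most $q_k$ merges, and
$$\sum_k2^kq_k\le\sum_l d_l\sum_{k\ge l}2^k4^{l-k}=2\sum_l2^ld_l.\qquad∎$$

Below, $\|\cdot\|_{L^2}$ is taken conditionally on $R$.

**Lemma 6 (quantization errors do not accumulate).** With the value of $\delta$ used for $w$ and $I$,
$$\|y_w^\circ(I)-y_w(I)\|_{L^2}\le21\delta.$$

*Proof.* Write $y=y_w(I)$. The drift cancels in $y$, which is centered Gaussian with variance at most $2^K$. Hence $\|4y^2/M\|_{L^2}\le4\sqrt3\,\delta\le7\delta$.

Put $d=p-y$. We claim that
$$|\hat y-y|\le3|d|+4y^2/M.$$
If $p\in[-M,M)$, the left side equals $|d|$. Otherwise $|\hat y|\le M\le|y|+|d|$, so the left side is at most $2|y|+|d|$. When $|y|\le|d|$, this proves the claim. When $|y|>|d|$, we have $M\le2|y|$, and so $2|y|\le4y^2/M$.

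Let $\bar a_B$ be the mean of $a$ over $B$. Define
$$\varepsilon_B=\sqrt{|B|}\,(m_B-\bar a_B),\qquad\rho=(\varepsilon_B^2+\varepsilon_{B'}^2)^{1/2},\qquad\tilde y=\nu(m_{B'}-m_B).$$
Cauchy–Schwarz gives $|\tilde y-y|\le\rho$, so $|d|\le\rho+\delta$. The update in step 3 gives
$$\varepsilon_{B\cup B'}=\frac{\sqrt n\,\varepsilon_B+\sqrt{n'}\,\varepsilon_{B'}}{\sqrt{n+n'}}+\sqrt{\frac{n'}n}\,(\hat y-\tilde y).$$
Since $n'\le n$, both $|\varepsilon_{B\cup B'}|$ and $|\hat y-y|$ are at most $5\rho+3\delta+4y^2/M$.

We show by induction over stages that their $L^2$ norms are at most $20\delta$. Each of $B,B'$ is either a singleton, with zero error, or was formed with a step of at most $\delta/16$. So $\|\rho\|_{L^2}\le20\sqrt2\,\delta/16\le2\delta$, and the bound becomes $10\delta+3\delta+7\delta=20\delta$. Rounding $\hat y$ to $y_w^\circ$ adds at most $\delta$. ∎

### C.3 Main proof

**Traffic.** A $K$-interval ends at a given time with probability $2^{-K}$. A link $e\in\mathcal T$ lies on at most one path per stage, and only from stage $2k_e+1$ onward. Given $\mathcal T$, its expected traffic in an iteration is at most
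$$\sum_{K\ge k_e}2^{-K}\sum_{j=0}^{2(K-k_e)+1}(j+2)(8j+1)=C_02^{-k_e}\le\frac{b_e}{\eta_e}.$$
Multiplying by $\mathbb P(e\in\mathcal T)=\eta_e$ gives the budget. Message lengths depend only on $R$, so Assumption 2 follows.

**Error.** Fix $w$ and write $k=k(w)$. Then
$$\langle\varphi_w,z^{(t)}\rangle-\hat Y_w=\langle\varphi_w,z^{(t)}-z^{(t_k)}\rangle+\sum_{K\ge k}\big(y_w(I_K)-y_w^\circ(I_K)\big).$$
The first term has $L^2$ norm at most $2^{k/2}$, because $t-t_k\le2^k$. In a $K$-interval, the merge $w$ has $j\ge2(K-k)$. By Lemma 6, the whole expression has norm at most
$$2^{k/2}\Big(1+21\sum_{l\ge0}(\sqrt2/256)^l\Big)\le23\cdot2^{k/2}.$$
These expressions are the coefficients of $x^{(t)}-\bar z^{(t)}\mathbf1$ in the basis $(\varphi_w)$. Lemma 5 and $2^{k_e}\le1+2C_0\eta_e/b_e$ give
$$\mathcal E^{(t)}\le1058\,\mathbb E\sum_{e\in\mathcal T}2^{k_e}\le1058\big(N-1+2C_0\Phi(b)\big).$$
Since $1058\cdot2568<3\cdot10^6$, part (c) follows. ∎

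## D Proof of Corollary 2

**Lower bounds.** Let each worker simulate the switches assigned to it by the Gomory–Hu tree, and route all messages along that tree. Tree edge $f$ carries exactly the messages that cross a cut of capacity $\chi_f$. By subadditivity of entropy, this is a protocol with the same outputs on a tree with budgets $\chi_f$. For that tree, $\Phi=\sum_f1/\chi_f$. Apply Theorem 1(a) and (b).

**Upper bound.** Round each budget down to a rational number, losing at most a factor of two, and scale to even integer multiplicities. Split off all switches, discard loops and undo the scaling. This gives a network $b'$ on the workers whose links can be realized by forwarding. Its pairwise minimum cuts are at least half the original ones.

Apply Lemma 1 to $b'$, and fix $\lambda>0$. At most $\lambda b'(\partial\mathcal P_\lambda)$ blocks have boundary at least $2/\lambda$. So at least $\kappa(\lambda)+1$ blocks have a smaller boundary. Pick one worker from each. Any two of these workers are separated in the original network by a cut of capacity below $4/\lambda$. Hence at least $\kappa(\lambda)$ Gomory–Hu edges have $\chi_f<4/\lambda$.

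Integrating over $\lambda$ gives $\Phi(b')\le8\sum_f1/\chi_f$. Apply Theorem 1(c) to $b'$. ∎

## E Proofs for uncompressed gossip

### E.1 Proof of Theorem 3

For one coordinate, let $K_{t,s}=W^{(t)}\cdots W^{(t-s+1)}$ and $K_{t,0}=I$. By (2),
$$x^{(t)}-\bar z^{(t)}\mathbf1=\sum_{s<t}(K_{t,s}-J)u^{(t-s)}.$$
The drift cancels because $(K_{t,s}-J)\mathbf1=0$. The error in this coordinate is therefore
$$\sum_{s=0}^{t-1}\mathbb E\|K_{t,s}-J\|_F^2. \tag{9}$$

**Lower bounds.** Join two workers if they share a group in some step of the window, and suppose the resulting graph has $m$ components. The matrix $K_{t,s}-J$ fixes every vector that is constant on these components and orthogonal to $\mathbf1$. Hence $\|K_{t,s}-J\|_F^2\ge m-1$.

Suppose $q$ transmissions in the window cross a partition $\mathcal P$. For a two-way schedule, the transmissions split into two sets that each connect every group. One of these sets has at most $q/2$ crossing transmissions, so it leaves at least $|\mathcal P|-q/2$ components. Thus
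$$\|K_{t,s}-J\|_F^2\ge|\mathcal P|-1-q/2. \tag{10}$$

Use Lemma 1 with budgets $c$, and take $\mathcal P=\mathcal P_{s/2}$. The long-run average of $\mathbb Eq$ over times and coordinates is at most $s\,c(\partial\mathcal P)$. Summing over $s$ gives $\mathcal E\ge\sum_{s\ge0}\kappa(s/2)=\Psi(c)$.

For a general gossip schedule, (10) holds with $q$ in place of $q/2$. Taking $\mathcal P=\mathcal P_s$ gives $\mathcal E\ge\sum_{s\ge0}\kappa(s)\ge\Psi(c)/2$, since $\kappa$ is nonincreasing.

**Upper bound.** An active link carries two numbers, so its expected traffic is $2\eta_e/h_e\le c_e$.

Write $h_e=2^ky$ with $1\le y<2$. Both possible periods satisfy $p_e=3\cdot2^k-2\cdot4^k/p_e$. Therefore
$$\mathbb Ep_e=2^k(3-2/y)\le\tfrac98h_e.$$

Because the periods are powers of two with a common phase, the active sets are totally ordered by inclusion. So $K_{t,s}$ is the averaging projection of the largest active set in the window. It follows that $\|K_{t,s}-J\|_F^2$ counts the tree edges that are inactive throughout the window.

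Given the tree and the periods, edge $e$ is inactive throughout with probability $(1-s/p_e)_+$. These probabilities sum over $s\ge0$ to $(p_e+1)/2$. By (9),
$$\mathcal E^{(t)}\le\frac98\sum_e\eta_e\frac{h_e+1}2.$$
Finally, $\sum_{s\ge0}(\eta_e-sc_e/2)_+\ge\eta_e(h_e+1)/2$. If $h_e=1$, this follows from the term $s=0$. Otherwise it follows from the trapezoid inequality for a convex function. Summing over $e$ completes the proof. ∎

### E.2 Proof of Corollary 4

Let $C_t=\sum_i\mathbb E\|x_i^{(t)}-\bar x^{(t)}\|^2$ and $p=2\max_e h_e$. In each coordinate, $K_{t,s}-J$ has operator norm at most one and is nonzero for at most $p$ values of $s$.

Split each gradient into its noise, the difference $\nabla F(x_i)-\nabla F(\bar x)$, and the common term $\nabla F(\bar x)$. The common term is annihilated by $K_{t,s}-J$. Given the schedule, the noise terms are orthogonal across times and workers. The bound on (9) and smoothness give
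$$C_t\le\tfrac94\alpha^2\sigma^2\Psi(c)+2\alpha^2L^2p^2\max_{r<t}C_r.$$
Since $\alpha Lp\le\frac12$ and $C_0=0$, induction gives $C_t\le\frac92\alpha^2\sigma^2\Psi(c)$.

The mean model moves by $-\frac\alpha N\sum_ig_i^{(t)}$. Smoothness and $\alpha L\le1$ yield
$$\mathbb EF(\bar x^{(t)})\le\mathbb EF(\bar x^{(t-1)})-\frac\alpha2\mathbb E\|\nabla F(\bar x^{(t-1)})\|^2+\frac{\alpha L^2}{2N}C_{t-1}+\frac{\alpha^2L\sigma^2}{2N}.$$
Sum over $t\le T$ and divide by $\alpha T/2$. ∎

## F Discussion and Limitations

The model charges for bandwidth and ignores latency, so a message may cross many links within one iteration. Our protocols meet their budgets in expectation. Coordinates use independent schedules, so the traffic per coordinate concentrates around its mean as $D$ grows.

The lower bounds concern distance from the averaged model. They are not lower bounds on training loss. Theorem 1(a) uses an unpredictable drift as large as one worker's noise, and Theorem 1(b) uses mean preservation. Protocols that exploit a weak drift and also give up mean preservation are not covered.

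The constants in Theorem 1 are large, and its protocol serves to establish the order of the optimum. Algorithm 1 is simple enough to implement, but we have not tested it experimentally or analyzed it with Adam.
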